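# The Quantile Exponent: Sharp Sample Complexity for Phase Retrieval and Index Models Without Noise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional quantile defines the signal in phase retrieval even when the noise has no moments, but existing guarantees also require the noise to be independent of the sensing vector. We determine what can be computed from the quantile restriction alone,

$$Q_\tau(Y\mid a)=f(X_\star^*a),$$

for Gaussian $a$ in dimension $n$, a signal of fixed rank, and an essentially arbitrary link $f$. The answer is governed by the *quantile exponent* $\ell_\star$, which is defined by polynomial inequalities on the level sets of $f$ and does not depend on $\tau$. A polynomial-time algorithm reaches any fixed accuracy from $\widetilde O(n^{\max\{1,\ell_\star/2\}})$ samples, however the noise depends on $a$. Statistical-query and low-degree lower bounds match this exponent, although $O(n)$ samples suffice with unlimited computation. For complex phase retrieval through a monotone detector, zeros of Laguerre polynomials determine the exponent. Saturation at or above the mean intensity costs order $n$ samples, while lower levels cost $n^3,n^5,n^7,\dots$. For other links the exponent depends on the target accuracy, so a good initial estimate cannot always be refined at the same cost.

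## 1 Introduction

An optical detector reports a noisy, often clipped or quantized, version of an intensity $|a^*x_\star|^2$. Anonymous (2026) proposed to define $x_\star\in\mathbb C^n$ through a conditional quantile of the response, and recovered it from nearly linearly many Gaussian measurements without noise moments. That guarantee needs additive noise independent of $a$. Intensity-dependent noise violates this requirement, and so does saturation. A quantile, in contrast, passes through every nondecreasing detector response $h$. When is a conditional quantile, by itself, a computationally tractable target?

We answer this question for the general restriction

$$Q_\tau(Y\mid a)=f(X_\star^*a),\qquad \tau\in(0,1),\tag{1}$$

where $X_\star$ has $r$ orthonormal columns. Phase retrieval is the case $r=1$, $f(z)=h(|z|^2)$. We require the quantile to be unique, uniformly in $n$. The rest of the response law may depend on all $n$ coordinates of $a$.

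Our main result attaches to each link an exponent $\ell_\star\in\{1,2,\dots,\infty\}$. When it is finite, efficient recovery under the worst admissible noise has sample complexity

$$N=n^{\max\{1,\ \ell_\star/2\}+o(1)}.$$

The upper bound is a polynomial-time algorithm. The lower bound holds for statistical-query (SQ) algorithms and low-degree tests. For a detector saturating at $c$ times the mean intensity, the complexity is

$$n\ \ (c\ge1),\qquad n^3\ \ (2-\sqrt2\le c<1),\qquad n^5\ \ (0.4157\ldots\le c<2-\sqrt2),$$

and so on. Under independent noise, $O(n)$ samples suffice at every $c>0$. Independence is therefore worth an arbitrarily large power of the dimension.

The proof rests on a duality. Noise obeying (1) can conceal every moment of degree at most $d$ exactly when the link has no polynomial certificate of that degree. A compactness argument turns certificates into a signal that is uniform over noise laws and dimensions. A spectral method then accumulates this signal into a subspace.

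## 2 Related Work

Moment-free guarantees for phase retrieval with independent noise are due to Anonymous (2026) in the complex case and Li et al. (2027) in the real case. Huang et al. (2025) allow design-dependent noise, but use a conditional mean and finite moments. Quantile restrictions for binary and censored responses go back to Manski (1985) and Powell (1986), whose estimators solve nonconvex problems.

For a fixed channel from $X_\star^*a$ to $Y$, the generative exponent and its leap version give sharp sample exponents (Damian et al., 2024; 2025). They do not apply to (1), where $Y$ may depend on other directions. Our moment estimator is a two-sample form of the Hermite U-statistic of Damian et al. (2025). Our passage from matched moments to lower bounds follows established arguments (Feldman et al., 2017; Damian et al., 2024). Diakonikolas et al. (2023) showed that SQ bounds of this type need no $\chi^2$ condition.

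The closest ideas come from learning with label noise. Diakonikolas et al. (2022) use mean-zero sign-matching polynomials, moment-matching noise, and flattened moment tensors for Massart halfspaces. For two-valued links, our certificates reduce to such polynomials. Diakonikolas et al. (2025) develop the iterative subspace scheme that Algorithm 1 follows. Both papers determine the dimension exponent up to a constant factor.

Table 1 summarizes the comparison. Our contributions are the certificate for general links, its duality with quantile-preserving noise, the resulting exact exponent, and its evaluation for phase retrieval.

**Table 1: Noise models and sample exponents.**

| Work | Link | Noise | Exponent of $n$ |
|---|---|---|---|
| Anonymous; Li et al. | Quadratic | Independent | One |
| Damian et al. | General | Fixed channel | Exact |
| Diakonikolas et al. (2022) | Halfspace | Massart | Up to a factor |
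| Diakonikolas et al. (2025) | Finite-valued | Adversarial labels | Up to a factor |
| This paper | General | Any law with quantile (1) | Exact |

## 3 Statistical Model and the Quantile Exponent

**Notation.** The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and standard Gaussian means $\mathcal N(0,I)$ or $\mathcal{CN}(0,I)$. Polynomials are real polynomials in the real and imaginary parts. An $r$-*frame* is a matrix with $r$ orthonormal columns. We write $H_j$ for the normalized Hermite tensor of order $j$, and $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. For a subspace $V$, or a frame spanning it,

$$\operatorname{dist}(V,X_\star)=\|P_V^\perp X_\star\|_{\rm op}.$$

For unit vectors, this is within a factor $\sqrt2$ of the distance modulo global phase.

**Certificates.** Let $w$ be standard Gaussian in $\mathbb K^s$, and let $\mathcal P_d$ be the polynomials of degree at most $d$ with $\mathbb Ep(w)=0$. A nonzero $q\in\mathcal P_d$ is a *degree-$d$ certificate* for $F:\mathbb K^s\to\mathbb R$ if, for every $t\in\mathbb R$, some $p_t\in\mathcal P_d$ satisfies

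$$p_t\le q\ \text{ a.e. on }\{F\ge t\},\qquad p_t\le -q\ \text{ a.e. on }\{F\le t\}.\tag{2}$$

Thus $q\operatorname{sgn}(F-t)$ must have a mean-zero polynomial minorant at every level. Let $\ell(F)$ be the least such $d$, or $\infty$ if there is none.

**The exponent.** Suppose a subspace $V$ has been learned. Given $P_Va$, the index $X_\star^*a$ is Gaussian with covariance $\Sigma=X_\star^*P_V^\perp X_\star$. Its mean $m$ is centered Gaussian with covariance $I-\Sigma$. For $0\preceq\Sigma\preceq I$ of rank $s\ge1$, write $\Sigma=BB^*$ with $B\in\mathbb K^{r\times s}$, and put $f_{m,\Sigma}(w)=f(m+Bw)$. For $0<\epsilon\le1$, define

$$\ell_f(\Sigma)=\operatorname*{ess\,inf}_m\ \ell(f_{m,\Sigma}),\qquad \ell_\star(\epsilon)=\sup_{\|\Sigma\|\ge\epsilon^2}\ell_f(\Sigma),\qquad \ell_\star=\sup_{\epsilon}\ell_\star(\epsilon).\tag{3}$$

The learner may use the most favorable $m$, but must get past the least favorable $\Sigma$. The definition involves neither $\tau$ nor a noise law. Measurability in $m$ is checked in Appendix A.5.

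**Algorithm 1: Quantile subspace expansion**

**Input:** Data; a degree $\ell$; a finite set $\Phi$ of test functions $\mathbb R\times\mathbb K^r\to[-1,1]$; a net mesh; integers $K,T$. Start with $V$ spanned by the first $r$ coordinates.

1. **Moments.** For each $\phi\in\Phi$, each $E$ in a net of the $r$-frames in $V$, and $1\le j\le\ell$, average $\phi(Y,E^*a)H_j(P_V^\perp a)$ over two fresh data blocks. Reshape these tensors on $V^\perp$ into matrices $\widehat T_j,\widehat T_j'$ whose rows are indexed by the first tensor index. Let $\widehat G$ be the symmetric part of $\sum_j\widehat T_j\widehat T_j'^{\top}$.
2. **Expansion.** Add to $V$ the $\mathbb K$-span of the $K$ leading eigenvectors of every $\widehat G$. Perform Steps 1–2 for $T$ rounds.
3. **Selection.** On fresh data, minimize $\sum_i\rho_\tau(\arctan Y_i-\arctan f(X^*a_i))$ over a net of the $r$-frames $X$ in $V$.

If $n$ is below a fixed constant, we take $V=\mathbb K^n$ and omit Steps 1–2.

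## 4 Finite-Sample Recovery Theory

**Assumption 1.** The pairs $(a_i,Y_i)$ are i.i.d., $a$ is standard Gaussian in $\mathbb K^n$, and $X_\star$ is an $r$-frame. The link $f:\mathbb K^r\to\mathbb R$ is Borel and has two properties.

- It is *irreducible*: no $v\ne0$ satisfies $f(\cdot+\lambda v)=f$ a.e. for all $\lambda\in\mathbb K$.
- It is *tame*: on each affine subspace, the values taken on sets of positive measure have no finite accumulation point.

With $y_\star=f(X_\star^*a)$, we have $\mathbb P(Y<y_\star\mid a)\le\tau\le\mathbb P(Y\le y_\star\mid a)$. For a fixed function $\omega>0$ and each $u\in(0,1)$, with probability at least $1-u$ over $a$,

$$\mathbb P(Y\le y_\star+u\mid a)\ge\tau+\omega(u),\qquad \mathbb P(Y\ge y_\star-u\mid a)\ge1-\tau+\omega(u).\tag{4}$$

Irreducibility says that $r$ is minimal. Analytic, semialgebraic, and finite-valued links are tame. Condition (4) is uniqueness of the quantile with a dimension-free modulus. It requires no density and no moments.

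Put $N_\ell=n$ for $\ell\le2$, and $N_\ell=n^{\ell/2}\log(2n)$ for $\ell\ge3$.

**Theorem 2.** *Under Assumption 1, fix $\epsilon,\zeta\in(0,1)$ and an integer $\ell\ge1$. There are tuning parameters and a constant $C_\star$, depending only on $f,\tau,\omega,\epsilon,\zeta,\ell$, for which each statement holds with probability at least $1-\zeta$.*

1. *If $\ell\ge\ell_\star(\epsilon)$ and $N\ge C_\star N_\ell$, Steps 1–2 return $V$ with $\dim V\le C_\star$ and $\operatorname{dist}(V,X_\star)<\epsilon$.*
2. *If $\ell\ge\ell_\star$ and $N\ge C_\star N_\ell$, Algorithm 1 returns an $r$-frame with $\operatorname{dist}(\widehat X,X_\star)<\epsilon$.*
3. *Whatever the exponent, Step 3 with $V=\mathbb K^n$ returns such a frame when $N\ge C_\star n$.*

*The first two procedures use $O(N^3)$ arithmetic operations and function evaluations, and $O(1)$ eigendecompositions. The third takes exponential time.*

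**Matching lower bound.** A query $\varphi(a,Y)\in[0,1]$ with mean $p$ is answered by the oracle $\mathrm{VSTAT}(N)$ to within $\max\{1/N,\sqrt{p(1-p)/N}\}$, the accuracy of $N$ samples (Feldman et al., 2017).

**Theorem 3.** *Let $f$ be as in Assumption 1, let $\tau\in(0,1)$ and $0<\epsilon'<\epsilon\le1$, and let $\ell$ be an integer with $2\le\ell\le\ell_\star(\epsilon)$. There are $\omega$, $c_0>0$, and for all large $n$ a random instance satisfying Assumption 1, such that the following hold whenever*

$$1\le D\le c_0n,\qquad N\le c_0(n/D)^{\ell/2}.$$

1. *For some $\mathrm{VSTAT}(N)$ oracle, every algorithm that makes at most $e^D/20$ queries and returns a subspace $\widehat V$ of dimension at most $c_0n$ has $\operatorname{dist}(\widehat V,X_\star)>\epsilon'$ with probability at least $4/5$.*
2. *There is a law $P_0$, under which $Y$ depends on $a$ only through its first $r$ coordinates, such that $|\mathbb E\Psi-\mathbb E_0\Psi|\le\frac1{10}\sqrt{\operatorname{Var}_0\Psi}$. Here $\Psi$ is any $P_0$-square-integrable statistic of $N$ observations that has degree at most $D$ in the sensing vectors. Its dependence on the responses is arbitrary.*

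Take $D=\log^2n$. The two theorems then give the same power of $n$ at every continuity point of the monotone step function $\ell_\star(\cdot)$ where $\ell_\star(\epsilon)\ge2$. Order $n$ samples are always necessary, because under independent noise the data see $X_\star$ only through its projection on the span of the $a_i$. If $\ell_\star=\infty$, no single power of $n$ suffices for SQ algorithms over all moduli and accuracies.

## 5 Explicit Exponents

### 5.1 Phase retrieval through a detector

Let $h$ be nondecreasing, nonconstant on $(0,\infty)$, and have finitely many flat pieces. For a complex unit signal, consider

$$Y=h(|a^*x_\star|^2+\xi),\qquad \mathbb P(\xi\le0\mid a)=\tau,\tag{5}$$

where the conditional density of $\xi$ lies in $[\kappa,\bar\kappa]$ on $[-R,R]$, for fixed positive constants. This model satisfies Assumption 1 with $f(z)=h(|z|^2)$.

Let $L_j$ and $L_j^{(1)}$ be the Laguerre polynomials for the weights $e^{-s}$ and $se^{-s}$. Define $I_k=[\alpha_k,\beta_k]$ as follows. The left endpoint is the smallest zero of $L_{\lceil k/2\rceil}$. The right endpoint is the largest zero of $L_{(k+1)/2}$ for odd $k$, and of $L^{(1)}_{k/2}$ for even $k$. Call $h$ a *clipping* if $h(y)=\min\{\max(y,c_-),c_+\}$ with $-\infty\le c_-<c_+\le\infty$.

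**Theorem 4.** *Let $k$ be the least positive integer such that $h$ is constant on no neighborhood of $I_k$. Suppose that $k\ge2$ or that $h$ is a clipping.*

1. *For every $\epsilon$, the sample exponent $\max\{1,\ell_\star(\epsilon)/2\}$ equals $k$.*
2. *If $k\ge2$, Theorem 3 holds with $\ell=2k$ and $\epsilon=1$ for an instance of (5) whose conditional noise density is also uniformly Lipschitz near zero.*
3. *If $h$ is a clipping, then under (5) and $N\ge C_\star N_{2k}$, a polynomial-time estimator has error at most $C_\star\sqrt{n/N}$ with probability at least $1-\zeta$. Here $C_\star$ depends only on $h,\tau,\kappa,\bar\kappa,R,\zeta$.*

**Table 2: Efficient sample complexity, up to logarithms. The mean intensity is one, and decimal endpoints are rounded.**

| Saturation level $c_+$ (no floor) | Samples | Detection floor $c_-$ (no saturation) | Samples |
|---|---|---|---|
| $[1,\infty]$ | $n$ | $[-\infty,1]$ | $n$ |
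| $[2-\sqrt2,1)$ | $n^3$ | $(1,2]$ | $n^2$ |
| $[0.416,2-\sqrt2)$ | $n^5$ | $(2,2+\sqrt2]$ | $n^3$ |
| $[0.323,0.416)$ | $n^7$ | $(2+\sqrt2,3+\sqrt3]$ | $n^4$ |

Given $a$, the hard noise meets all the local density conditions of Anonymous (2026). Only independence fails. With independence, Lemma 13 of that paper recovers the direction from $O(n)$ responses clipped to $[0,c]$, for any $c>0$. Its Cauchy lower bound also shows that the rate in part 3 cannot be improved in general.

### 5.2 Polynomial links and a refinement barrier

**Proposition 5.**

1. *An irreducible polynomial link has $\ell_\star\le\deg f$.*
2. *For every $0<b\le1/40$ and integer $d$, there are $\nu,\epsilon_0>0$ such that the real link $f(z)=z+b\sin(\nu z)$ has $\ell_\star(40b)\le4$ and $\ell_\star(\epsilon_0)>d$.*

By part 1, mixed-state intensities $\sum_{j\le r}\lambda_j|a^*x_j|^2$ need only $O(n)$ samples. In part 2, $\widetilde O(n^2)$ samples yield a bounded-dimensional subspace within $40b$ of the signal, while SQ algorithms need $n^{d/2}$ samples to reach a smaller constant error. No such barrier occurs for a fixed single-index channel (Damian et al., 2024).

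## 6 Conclusion

The level sets of the link decide whether a conditional quantile is a tractable target. Phase retrieval with an ideal detector is as easy as possible, but saturation below the mean intensity opens a polynomial gap between statistics and computation.

The results have three limits. The constants in Theorem 2 come from compactness and are not explicit, so we make no claim of practical efficiency. The exponent is a worst case over $\omega$, and a strong prescribed margin may lower it. The lower bounds concern SQ algorithms and low-degree tests, not all polynomial-time computation.

## A Proofs

### A.1 Auxiliary statements

Constants $C,c_1$ do not depend on $n$ or $N$ and may change between lines. Hermite tensors, transposes, and Frobenius norms refer to real coordinates, scaled so that the Gaussian is standard. Thus $\|X_\star\|_F^2\le2r$. Hermite tensors of different orders are orthogonal, and $\mathbb E\langle A,H_j\rangle^2\le\|A\|_F^2$, with equality for symmetric $A$. For a frame $W$, we have $(W^\top)^{\otimes j}H_j(a)=H_j(W^*a)$.

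We use the following consequence of Lusin's theorem.

**(L)** If $z_i\to z$ almost surely and all these variables have the same law, then $f(z_i)\to f(z)$ in probability.

Say that $Y$ *hides degree $d$* if $\mathbb E[p(w)\mid Y]=0$ for every $p\in\mathcal P_d$.

**Proposition 6 (Duality).** *Let $F$ be Borel, and suppose the atoms of the law of $F=F(w)$ have no finite accumulation point. The following are equivalent.*

- *(a) $F$ has no degree-$d$ certificate.*
- *(b) Some real $Y$ hides degree $d$ and, for some $\kappa>0$ and all $u\in[0,1]$, satisfies $\mathbb P(Y\le F+u\mid w)\ge\tau+\kappa u$ and $\mathbb P(Y\ge F-u\mid w)\ge1-\tau+\kappa u$.*
- *(c) Some $Y\in[-\infty,\infty]$ hides degree $d$ and, for all $u>0$, satisfies $\mathbb P(Y\le F+u\mid w)>\tau$ and $\mathbb P(Y\ge F-u\mid w)>1-\tau$ almost surely.*

For given $V,\phi,E$, let $T_j=\mathbb E\widehat T_j$ and $G=\sum_{j=1}^\ell T_jT_j^\top$. Then $G\succeq0$, and $\operatorname{tr}G\le1$ by Bessel's inequality.

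**Lemma 7 (Uniform signal).** *Suppose $\ell_\star(\epsilon)\le\ell$. There are $\gamma>0$ and a finite set $\Phi$ of Lipschitz test functions, depending only on $f,\tau,\omega,\epsilon,\ell$, with the following property. Under Assumption 1, if $r\le\dim V\le n-r$ and $\operatorname{dist}(V,X_\star)\ge\epsilon$, then some $\phi\in\Phi$ and some $r$-frame $E$ in $V$ give $\operatorname{tr}(X_\star^\top GX_\star)\ge4\gamma$.*

**Lemma 8 (Estimation).** *For every $\eta>0$, blocks of size $M\ge C(\eta,\ell)N_\ell$ give $\mathbb E\|\widehat G-G\|\le\eta$.*

### A.2 Proof of Proposition 6

Clearly (b) implies (c). Any $p_t$ satisfying (2) is at most $|q|$ and has mean zero. Hence

$$\mathbb E|p_t|\le2\,\mathbb E|q|.\tag{6}$$

**(c) implies (a).** Suppose $q$ is a certificate. The admissible pairs $(t,p_t)$ form a Borel set with nonempty compact sections, so $t\mapsto p_t$ may be chosen Borel (Kechris, 1995, Theorem 18.18). Set $p_{-\infty}=q$ and $p_\infty=-q$.

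We first show that, outside one null set of $w$, the inequalities (2) hold for all $t$ at once. Fix a ball $\mathcal B$ with rational center and radius. The points $w\in\mathcal B$ for which $\mathcal B\cap\{F\ge F(w)\}$ is null are covered by countably many null sets $\mathcal B\cap\{F\ge t\}$. Discard these points for every $\mathcal B$. If $w$ remains and $t\le F(w)$, every neighborhood of $w$ meets $\{F\ge t\}$ in positive measure. Continuity gives $p_t(w)\le q(w)$. The other inequality is symmetric.

Let $\mathsf s=1$ when $Y<F$ and $\mathsf s=-1$ when $Y>F$. Break ties at random so that $\mathbb P(\mathsf s=1\mid w)=\tau$. Then $p_Y(w)\le\mathsf s\,q(w)$ almost surely. The right side has mean $(2\tau-1)\mathbb Eq=0$. The left side has mean zero because $Y$ hides degree $d$ and the coefficients of $p_Y$ are bounded by (6). Therefore

$$p_Y(w)=\mathsf s\,q(w)\quad\text{almost surely}.\tag{7}$$

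By (c), given almost any $w$, each sign of $\mathsf s$ occurs with $Y$ arbitrarily close to $F(w)$.

Suppose $q(w)>0$. By (7), there are $y_i\to F(w)$ with $p_{y_i}(w)=q(w)$. The $p_t$ are locally equicontinuous by (6), so $p_{y_i}>-q$ for all $i$ on a rational ball $\mathcal B\ni w$. Then (2) forces $F>y_i$ a.e. on $\mathcal B$. For almost every such $w$, it follows that $F(w)=\operatorname{ess\,inf}_{\mathcal B}F$. Similarly, when $q(w)<0$, the value $F(w)$ is an essential supremum over a rational ball. Since $q\ne0$ a.e., the law of $F$ is purely atomic.

It has at least two atoms, since otherwise (2) gives $p_t\le-|q|$ at the single value $t$. As the atoms do not accumulate, there are consecutive atoms $t_0<t_1$. The constraints (2) are identical for all $t\in(t_0,t_1)$. We may therefore use a single polynomial $p$ on that interval, and (7) remains valid.

By (7), almost every $w$ with $F(w)=t_1$ satisfies $p(w)=q(w)$ or $p_{t_1}(w)=q(w)$. One of these polynomials thus equals $q$ identically. In either case, (2) gives $q\le0$ a.e. on $\{F\le t_0\}$. Symmetrically, $q\ge0$ a.e. on $\{F\ge t_1\}$. For $t\in(t_0,t_1)$, the strict inequalities in (c) now give

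$$\mathbb E\big[q(w)\{\tau-\mathbb P(Y\le t\mid w)\}\big]>0.$$

This expectation is zero because $Y$ hides degree $d$, a contradiction.

**(a) implies (b).** For each $t$, the polynomials $q\in\mathcal P_d$ that admit a $p_t$ form a cone, which is closed by (6). These cones intersect in $\{0\}$. By compactness of the unit sphere, finitely many levels $t_1,\dots,t_J$ already have this property.

Let $\psi=(\psi_i)$ be a basis of $\mathcal P_d$, and put $\mu(b)=\mathbb E[b(w)\psi(w)]$ and $\Omega_L=\{|F|\le L-1\}$. A *weight* is a bounded nonnegative function supported in some $\Omega_L$. Consider weights $b_j$ supported in $\{F\ge t_j\}$ and $b_j'$ supported in $\{F\le t_j\}$. We claim that the map

$$(b_j,b_j')_{j\le J}\ \longmapsto\ \Big(\mu(b_1+b_1'),\dots,\mu(b_J+b_J'),\ \mu\big(\textstyle\sum_jb_j\big)\Big)\tag{8}$$

is onto. Its image is a convex cone. If it were proper, separation would give a nonzero tuple $(v_1,\dots,v_J,2q)$ in $\mathcal P_d$ with

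$$v_j\ge0\ \text{ a.e. on }\{F\le t_j\},\qquad v_j+2q\ge0\ \text{ a.e. on }\{F\ge t_j\}.$$

Then $p_{t_j}=-q-v_j$ satisfies (2) for every $j$, so $q=0$. Each $v_j$ is then nonnegative with mean zero, hence zero. This proves the claim.

Fix preimages under (8) of all coordinate vectors and their negatives. They are supported in one set $\Omega_{L_0}$. Their nonnegative combinations attain any target $y$ with weights bounded by $C\|y\|$. They also supply weights $e_i^\pm$ for which $\mu(e_i^\pm)$ is $\pm$ the $i$th coordinate vector.

Let $\Lambda(\cdot\mid w)$ be the Cauchy law of unit scale with $\tau$-quantile $F(w)$. For small $\eta>0$ and large $L\ge L_0$, put $\chi=\eta\mathbf 1_{\Omega_L}+\mathbf 1_{\Omega_L^c}$. The component $\chi\Lambda$ will provide the margin. To cancel its moments, define signed measures and a nonnegative kernel by

$$\nu_i=\mathbb E[\psi_i\chi\,\Lambda(\cdot\mid w)],\qquad \Lambda'(\cdot\mid w)=\sum_i\big\{e_i^-(w)\nu_i^++e_i^+(w)\nu_i^-\big\},$$

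where $\nu_i=\nu_i^+-\nu_i^-$ is the Jordan decomposition. Then $\mathbb E[\psi\,(\chi\Lambda+\Lambda')]$ is the zero measure. Let $\lambda_-(w)$ and $\lambda_+(w)$ be the masses of $\Lambda'$ below and above $F(w)$. They tend to zero uniformly as $\eta\to0$ and $L\to\infty$.

Use (8) to choose weights with $\mu(b_j+b_j')=0$ and $\mu(\sum_jb_j)=-\mu(\tau\chi+\lambda_-)$. These weights also tend to zero uniformly. Set

$$\pi_-=(1-\chi)\tau-\lambda_--\sum_jb_j,\qquad \pi_+=(1-\chi)(1-\tau)-\lambda_+-\sum_jb_j'.$$

Both vanish off $\Omega_L$, and both are positive on $\Omega_L$ for small $\eta$ and large $L$. Given $w$, draw $Y$ from the probability measure

$$\chi\Lambda+\Lambda'+\sum_j(b_j+b_j')\delta_{t_j}+\pi_-\delta_{-L}+\pi_+\delta_L.\tag{9}$$

By construction $\mu(\pi_-)=0$. Since the total mass is one and $\mu(1)=0$, also $\mu(\pi_+)=0$. Hence $Y$ hides degree $d$. The terms after $\chi\Lambda$ place mass at least $(1-\chi)\tau$ on $(-\infty,F]$, and at least $(1-\chi)(1-\tau)$ on $[F,\infty)$. Since $\chi\ge\eta$, the Cauchy term gives the inequalities in (b). □

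### A.3 Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Enumerate as $\phi_1,\phi_2,\dots$ the sines and cosines of rational linear forms in $(\arctan y,g)$, where $g\in\mathbb K^r$. They are Lipschitz, extend continuously to $y=\pm\infty$, and determine finite signed measures on $[-\infty,\infty]\times\mathbb K^r$.

Given an instance and $V$, choose an $r$-frame $E$ in $V$ whose span contains the columns of $P_VX_\star$. Put $A=X_\star^*E$ and $\Sigma=I-AA^*$. Write $P_V^\perp X_\star=W\Sigma^{1/2}$ with $W$ an $r$-frame in $V^\perp$. Then $g_1=E^*a$ and $g_2=W^*a$ are independent standard Gaussians, $\|\Sigma\|\ge\epsilon^2$, and

$$z=X_\star^*a=Ag_1+\Sigma^{1/2}g_2.$$

Applying the contraction $X_\star^\top$ to the remaining tensor indices gives

$$\operatorname{tr}(X_\star^\top GX_\star)\ge\sum_{j=1}^\ell\big\|\mathbb E[\phi(Y,g_1)(\Sigma^{1/2})^{\otimes j}H_j(g_2)]\big\|_F^2.\tag{10}$$

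For $\varphi=\varphi(g_1,g_2)\in[0,1]$ and $u\in(0,1)$, Assumption 1 implies

$$\mathbb E[\varphi\,(\mathbf 1\{Y\le f(z)+u\}-\tau)]\ge\omega(u)(\mathbb E\varphi-u),\tag{11}$$

together with its analogue for $\{Y\ge f(z)-u\}$.

Suppose the lemma fails. Then for each $i$ there is an instance in which the right side of (10) is at most $1/i$ for $\phi_1,\dots,\phi_i$. Along a subsequence, $A$ converges and the law of $(g_1,g_2,Y)$ converges weakly on $\mathbb K^{2r}\times[-\infty,\infty]$. Take a Skorokhod representation. By (L), the values $f(z)$ converge almost surely along a further subsequence.

The events in (11) are closed conditions. The reverse Fatou lemma therefore preserves (11) for continuous $\varphi$, and $L^1$ approximation extends it to measurable $\varphi$. In the limit, $\mathbb P(Y\le f(z)+u\mid g_1,g_2)>\tau$ almost surely for every $u>0$. Otherwise the indicator of the exceptional set would violate (11) at a sufficiently small $u$. The other strict inequality follows in the same way.

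The law of $g_2$ is fixed, so the expectations in (10) converge by uniform integrability. They vanish in the limit for every $\phi_i$. For the limiting $\Sigma$, write $\Sigma^{1/2}g_2=Bw$, where $B$ is injective and $w$ lists orthonormal coordinates of $g_2$ in the range of $\Sigma$. We obtain $\mathbb E[H_j(w)\mid Y,g_1]=0$ for $1\le j\le\ell$.

For almost every $g_1$, the conditional law of $(w,Y)$ thus satisfies Proposition 6(c) for $F=f_{Ag_1,\Sigma}$. Since $Ag_1$ has covariance $I-\Sigma$, this gives $\ell_f(\Sigma)>\ell$. That contradicts $\|\Sigma\|\ge\epsilon^2$ and $\ell_\star(\epsilon)\le\ell$. □

*Proof of Lemma 8.* Let $n'\le2n$ be the real dimension of $V^\perp$. For $j\le2$, Bernstein's inequality on a sphere net gives $\mathbb E\|\widehat T_j-T_j\|^2\le Cn/M$ when $M\ge n$. This settles $\ell\le2$.

For $\ell\ge3$, we use the bound of Tropp (2016). If $Z=\sum_iZ_i$ is a sum of independent centered $d_1\times d_2$ matrices, then

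$$\mathbb E\|Z\|^2\le C\log(d_1+d_2)\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}+C\log^2(d_1+d_2)\,\mathbb E\max_i\|Z_i\|^2.$$

Regard $H_j$ as an $n'\times n'^{\,j-1}$ matrix. Let $A$ be deterministic, with $n'^{\,j-1}$ columns and at most $n'^{\,\ell}$ rows. For unit vectors $u,v$, the Hermite inequality in Appendix A.1 gives

$$\mathbb E\|AH_j^\top u\|^2\le\|A\|_F^2,\qquad \mathbb E\|H_jA^\top v\|^2\le n'\|A\|^2,\qquad \mathbb E\|H_jA^\top\|_F^2\le n'\|A\|_F^2.$$

By Gaussian hypercontractivity, taking a maximum over $M$ samples multiplies the last bound by at most $C\log^jM$. Since $|\phi|\le1$ and $n\le M^{2/3}$, the second term in Tropp's bound is absorbed, and

$$\mathbb E\|(\widehat T_j-T_j)A^\top\|^2\le\frac{C\log M}{M}\big(\|A\|_F^2+n\|A\|^2\big).\tag{12}$$

Taking $A=I$ gives $\mathbb E\|\widehat T_j'\|^2\le C(1+n^{\ell-1}\log M/M)$. Now write

$$\widehat T_j\widehat T_j'^\top-T_jT_j^\top=(\widehat T_j-T_j)\widehat T_j'^\top+T_j(\widehat T_j'-T_j)^\top.$$

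Apply (12) with $A=\widehat T_j'$, conditionally on the second block, and with $A=T_j$. Both matrices have $\|A\|_F^2\le n'\|A\|^2$. The mean squared error is at most

$$C\Big(\frac{n\log M}{M}+\frac{n^\ell\log^2M}{M^2}\Big),$$

which is as small as desired once $M/N_\ell$ is large. □

### A.4 Proof of Theorem 2

**Part 1.** Take $\Phi,\gamma$ from Lemma 7, and put $K=\lceil12r/\gamma\rceil$ and $T=\lceil8r/\gamma\rceil+1$. By Bessel's inequality, $\operatorname{tr}(X_\star^\top GX_\star)^{1/2}$ is 1-Lipschitz in the $L^2$ norm of $\phi(Y,E^*a)$. A fixed sufficiently fine mesh therefore ensures that, whenever $\operatorname{dist}(V,X_\star)\ge\epsilon$, some pair used in Step 1 has $\operatorname{tr}(X_\star^\top GX_\star)\ge\gamma$. The dimension of $V$ stays bounded by a constant, so Lemma 7 applies in every round once $n$ is large.

This pair is determined before the fresh blocks are drawn. Lemma 8 and Markov's inequality give $\|\widehat G-G\|\le1/K$ for it, except with probability $\zeta/T$. Let $\Pi$ project onto the $K$ leading eigenvectors of $\widehat G$. Since $\operatorname{tr}G\le1$, the remaining eigenvalues of $\widehat G$ are at most $2/K$. Hence $G\preceq2\Pi+(3/K)I$, and

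$$\gamma\le2\|\Pi X_\star\|_F^2+6r/K.$$

The range of $\Pi$ lies in $V^\perp$, so the round reduces $\|P_V^\perp X_\star\|_F^2$ by at least $\gamma/4$. This quantity is initially at most $2r$. The distance therefore falls below $\epsilon$ within $T$ rounds, and it never increases. Forming the matrices costs $O(Nn^{\ell}+n^{\ell+1})=O(N^3)$.

**Parts 2 and 3.** For a frame $X$, let $\mathcal E(X)$ be its population loss in Step 3 minus that of $X_\star$. Put $\Delta(X)=\mathbb E|\arctan f(X^*a)-\arctan y_\star|$. Then

$$\mathcal E(X)=\mathbb E\int_{y_\star}^{f(X^*a)}\frac{\mathbb P(Y\le t\mid a)-\tau}{1+t^2}\,dt\le\Delta(X),$$

and the inner integral is nonnegative.

Suppose $\Delta(X)\ge\eta$. Then $|f(X^*a)-y_\star|\ge\eta/2$ with probability at least $\eta/(2\pi)$. Put $u=\eta/(8\pi)$, and choose $L$ with $\mathbb P(|y_\star|>L)\le u$. Using (4) on the part of the integral at distance between $u$ and $2u$ from $y_\star$ gives

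$$\mathcal E(X)\ge\frac{2u^2\omega(u)}{1+(L+2)^2}.$$

With $A=X_\star^*X$ and $\Sigma=I-AA^*$, the pair $(X^*a,X_\star^*a)$ has the law of $(g_1,Ag_1+\Sigma^{1/2}g_2)$. By (L), $\Delta$ is a continuous function of the contraction $A$, and it vanishes at $A=I$. If $\Delta=0$, translating $g_2$ shows that $f$ is a.e. invariant along the range of $\Sigma$. Irreducibility then forces $\Sigma=0$.

Since $\operatorname{dist}(X,X_\star)^2=\|\Sigma\|$, compactness yields dimension-free $\gamma_1,\epsilon_1\in(0,1)$ such that

$$\operatorname{dist}(X,X_\star)\ge\epsilon\ \Rightarrow\ \mathcal E(X)\ge3\gamma_1,\qquad \|X-X_\star\|\le3\epsilon_1\ \Rightarrow\ \mathcal E(X)\le\gamma_1.$$

If $\operatorname{dist}(V,X_\star)\le\epsilon_1$, the polar factor of $P_VX_\star$ is within $2\epsilon_1$ of $X_\star$. An $\epsilon_1$-net of the frames in $V$, of size $e^{C\dim V}$, therefore contains a frame with $\mathcal E\le\gamma_1$. The loss is bounded, so Hoeffding's inequality and a union bound show that $C\dim V$ samples select a frame at distance less than $\epsilon$. For part 2, obtain $V$ from part 1 at accuracy $\epsilon_1$. For part 3, take $V=\mathbb K^n$. □

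### A.5 Proof of Theorem 3

**The instance.** Choose $\Sigma=BB^*$ of rank $s$ with $\|\Sigma\|\ge\epsilon^2$ and $\ell_f(\Sigma)\ge\ell$. Consider the triples $(m,\kappa,\pi)$ in which $\pi$ is a joint law of $(w,Y)$ satisfying Proposition 6(b) for $f_{m,\Sigma}$, with degree $\ell-1$ and constant $\kappa$. These requirements are countably many inequalities between integrals of Borel functions, so the triples form a Borel set.

By Proposition 6, its projection is $\{m:\ell(f_{m,\Sigma})\ge\ell\}$. Such sets are therefore analytic, which justifies (3). In our case the projection has full measure. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) supplies a measurable selection $m\mapsto(\kappa_m,\pi_m)$.

Let $E$ be the frame of the first $r$ coordinates, and let $W$ be a uniform $s$-frame orthogonal to it. Put

$$X_\star=E(I-\Sigma)^{1/2}+WB^*,\qquad m=(I-\Sigma)^{1/2}E^*a,\qquad w=W^*a.$$

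Draw $Y$ from $\pi_m(\cdot\mid w)$, and call the resulting law $P_W$. Condition (4) holds with $\omega(u)=u\kappa(u)$, where $\kappa(u)>0$ is chosen so that $\mathbb P(\kappa_m<\kappa(u))\le u$. The law of $\mathcal Y=(Y,E^*a)$ does not depend on $W$. Under $P_0$, let $\mathcal Y$ have this law and be independent of the remaining Gaussian coordinates $a_\perp$.

**Hermite expansion.** Put $\Xi_j(\mathcal Y)=\mathbb E_W[H_j(w)\mid\mathcal Y]$, which does not depend on $W$, and $\mathcal L_{W,j}=\langle\Xi_j(\mathcal Y),H_j(W^*a)\rangle$. For every $\varphi\in L^2(P_0)$ of degree at most $k$ in $a_\perp$,

$$\mathbb E_W\varphi=\sum_{j\le k}\mathbb E_0[\varphi\,\mathcal L_{W,j}].\tag{13}$$

Here $\mathcal L_{W,0}=1$, and hiding gives $\mathcal L_{W,j}=0$ for $1\le j<\ell$. For an independent copy $W'$, let $\theta=\|W^*W'\|$. Since $\mathbb E\|\Xi_j\|_F^2\le\mathbb E\|H_j(w)\|_F^2\le\binom{j+2r-1}{j}$,

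$$|\mathbb E_0\mathcal L_{W,j}\mathcal L_{W',j}|\le\binom{j+2r-1}{j}\theta^j\le(2r\theta)^j.\tag{14}$$

Each entry of $W^*W'$ is an inner product of independent uniform unit vectors. Hence $\mathbb P(\theta>u)\le Ce^{-c_1nu^2}$ and $\mathbb E\theta^k\le(Ck/n)^{k/2}$ for $k\ge1$. Moreover, $1-\theta^2\ge\det(I-W^*W'W'^*W)$. By Gram–Schmidt, this determinant is a product of $s$ independent beta variables with first parameters at least $(n-3r)/2$ and second parameters at most $r$. Thus $\mathbb E(1-\theta)^{-4r}\le C$ for large $n$.

**Part 2.** Apply (13) to each observation and use Cauchy–Schwarz. The squared ratio $|\mathbb E\Psi-\mathbb E_0\Psi|^2/\operatorname{Var}_0\Psi$ is at most

$$\sum_{1\le j_1+\dots+j_N\le D}\mathbb E_{W,W'}\prod_{i}\mathbb E_0\mathcal L_{W,j_i}\mathcal L_{W',j_i}\le\Big(1+\sum_{j\ge\ell}(CD/n)^{j/2}\Big)^N-1\le e^{Cc_0}-1.$$

A small $c_0$ proves the claim.

**Part 1.** Let $\mathcal A$ be a set of frames of probability at least $e^{-D}$, and put $\mathcal L_{\mathcal A}=\sum_j\mathbb E[\mathcal L_{W,j}\mid W\in\mathcal A]$, averaging over $W$ only. Sum the first bound in (14), split at $\theta=1/2$, and apply Jensen and Cauchy–Schwarz. For small $c_0$,

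$$\begin{aligned}\|\mathcal L_{\mathcal A}-1\|^2_{L^2(P_0)}&\le C\,\mathbb E[\theta^\ell(1-\theta)^{-2r}\mid W,W'\in\mathcal A]\\&\le C(e^{2D}\mathbb E\theta^{\ell D})^{1/D}+Ce^{2D-c_1n}\le C(D/n)^{\ell/2}\le\frac1{2N}.\end{aligned}$$

This function is the density of the mixture of $P_W$ over $\mathcal A$. To see this, weight both measures by a bounded function of $\mathcal Y$. Their $a_\perp$-marginals have square-integrable densities with respect to the Gaussian law, and they have equal moments by (13). They therefore coincide.

Fix a query with means $p_W$ and $p_0$ under $P_W$ and $P_0$. By Cauchy–Schwarz, each of the two sets

$$\big\{W:\ \pm(p_W-p_0)>\sqrt{p_0(1-p_0)/(2N)}\big\}$$

has probability less than $e^{-D}$. Outside them, $\Delta=|p_W-p_0|$ satisfies $2N\Delta^2\le p_W(1-p_W)+\Delta$. Hence $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever it is valid, and condition on the algorithm's random seed. With probability at least $9/10$, the algorithm returns the fixed subspace $\widehat V_0$ that it returns under $P_0$. Put $V'=\widehat V_0+\operatorname{span}E$. Since $\mathbb E\|P_{V'}W\|^2\le rc_0n/(n-r)$, a small $c_0$ gives $\|P_{V'}W\|<1-\epsilon'/\epsilon$ with probability at least $9/10$. On both events,

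$$\operatorname{dist}(\widehat V,X_\star)\ge\|P_{V'}^\perp WB^*\|\ge\epsilon(1-\|P_{V'}W\|)>\epsilon'.\qquad\square$$

### A.6 Proofs of Theorem 4 and Proposition 5

We first record a simple source of certificates.

**(S)** Suppose that, outside a null set, every value of $F$ on a set $\mathcal S$ exceeds every value on its complement. Then any nonzero $q\in\mathcal P_d$ with $q\ge0$ on $\mathcal S$ and $q\le0$ off $\mathcal S$ is a certificate.

Indeed, for each $t$, either $\{F\ge t\}\subset\mathcal S$ or $\{F\le t\}\subset\mathcal S^c$. Take $p_t=-q$ in the first case and $p_t=q$ in the second.

*Proof of Theorem 4.* Write $S=|z|^2\sim\mathrm{Exp}(1)$. The function $h$ is almost surely continuous at $S$. For each $u$, some $\eta\in(0,R]$ therefore gives $|h(S\pm\eta)-h(S)|\le u$ with probability at least $1-u$. Thus (5) implies (4) with $\omega(u)=\kappa\eta$.

We use the following classical facts (Szegő, 1975). A polynomial nonnegative on $[\alpha,\infty)$ has the form $u^2+(s-\alpha)v^2$. One nonnegative on $[0,\beta]$ has the form $u^2+s(\beta-s)v^2$ or $su^2+(\beta-s)v^2$. In each case the summands have at most the original degree. Also, the quotient $\int su^2/\int u^2$ over $\deg u<j$ ranges between the extreme zeros of the $j$th orthogonal polynomial for the weight.

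Apply these facts to the weights $e^{-s}$ and $se^{-s}$. Since $L_{j-1}^{(1)}=-L_j'$, and Laguerre zeros increase with the parameter,

$$I_k=\Big\{\frac{\mathbb E[Sp(S)]}{\mathbb Ep(S)}:\ p\ne0,\ p\ge0\text{ on }[0,\infty),\ \deg p\le k-1\Big\}.\tag{15}$$

These intervals exhaust $(0,\infty)$, so $k$ is finite.

**Upper bound on the exponent.** By the choice of $k$, some $t\in I_k$ has $h(s)<h(s')$ whenever $s<t<s'$. Take $p_0$ attaining $t$ in (15). By (S), $(S-t)p_0(S)$ is a certificate, so $\ell_f(1)\le2k$.

Now let $\Sigma=\sigma^2<1$, and let $\mathbb E_m$ denote expectation under $z\sim\mathcal{CN}(m,\sigma^2)$. Suppose $k\ge2$. Let $O_\pm$ be the open set of $m$ for which $\pm\mathbb E_m[(S-t)p(S)]>0$ for some $p$ as in (15).

These sets cover $\mathbb C$, since otherwise the choices $p=1$ and $p=s$ would give $\mathbb E_m(S-t)^2=0$. Both are nonempty, because $m\mapsto\mathbb E_m[(S-t)p_0(S)]$ is a nonzero polynomial with mean zero under $\mathcal{CN}(0,1-\sigma^2)$. By connectedness they intersect. On their open intersection, a convex combination of two choices of $p$ makes $(S-t)p(S)$ centered. By (S), $\ell_f(\sigma^2)\le2k$.

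If $k=1$ and $h$ is a clipping, then $\mathbb E_mS=|m|^2+\sigma^2$ lies in $(c_-,c_+)$ for a nonempty open set of $m$. There $S-\mathbb E_mS$ is a degree-2 certificate.

**Lower bound on the exponent.** Let $k\ge2$. Then $h$ is constant on some $[\alpha-R_0,\beta+R_0]$ with $0<\alpha<\alpha_{k-1}$, $\beta>\beta_{k-1}$, and $0<R_0\le1$. We claim that

$$v\in\mathcal P_{2k-1}\text{ is zero if it is nonnegative on }\{S\ge\alpha\}\text{ or on }\{S\le\beta\}.\tag{16}$$

The average of $v$ over rotations is a polynomial $\bar v(S)$ of degree at most $k-1$. It equals $p_1+(s-\alpha)p_2$ or $p_1+(\beta-s)p_2$, where $p_1,p_2\ge0$ on $[0,\infty)$ and $\deg p_2\le k-2$. By (15), its mean is positive unless $p_1=p_2=0$. Thus $\bar v=0$. So $v$ vanishes on the rotation-invariant region where it is nonnegative, which proves (16).

At the level $t=h(\alpha)$, apply (16) to $q-p_t$ and $-q-p_t$. Both vanish, so $q=0$. Hence $\ell_f(1)=2k$, and part 1 follows.

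**Regular hard noise.** Repeat the construction (9) with $S$ in place of $F$ and with degree $2k-1$. Use one pair of weights, $b$ supported in $\{S\ge\alpha\}$ and $b'$ in $\{S\le\beta\}$. By (16), the map (8) is still onto. Replace the term $(b+b')\delta_t$ by $b\,\delta_{\alpha-R_0}+b'\delta_{\beta+R_0}$, and let $S+\xi$ have the resulting conditional law.

The detector merges these two atoms, so $Y=h(S+\xi)$ hides degree $2k-1$. Every atom is at distance at least $R_0$ from $S$, and $\mathbb P(\xi\le0\mid a)=\tau$. The measures $\nu_i$ are signed mixtures of Cauchy laws, so the $\nu_i^\pm$ have bounded Lipschitz densities. On $(-R_0,R_0)$, the conditional density of $\xi$ is therefore uniformly bounded and Lipschitz, and it is at least $\eta$ times a fixed Cauchy density. Appendix A.5 with $\Sigma=1$ proves part 2.

**The rate.** We combine selection of uncensored observations (Chernozhukov & Hong, 2002) with linearization of the intensity (Duchi & Ruan, 2019). Use half the data and Theorem 2 to reach a small constant error $e_0$. Clip the remaining responses further, so that $0<c_-<c_+<\infty$.

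Given a unit estimate $v$, choose the phase of $x_\star$ so that $v^*x_\star\ge0$, and put $e=\|v-x_\star\|$. Let $\chi$ indicate that $|a^*v|^2$ lies in the middle third of $[c_-,c_+]$. On $M$ fresh samples, minimize the convex function

$$\sum_i\chi_i\,\rho_\tau(Y_i-\pi_z(a_i)),\qquad \pi_z(a)=2\operatorname{Re}(\overline{a^*v}\,a^*z)-|a^*v|^2,$$

over $\operatorname{Im}v^*z=0$. Put $U=|a^*(v-x_\star)|$, so that $\pi_{x_\star}=S-U^2$. Let $\Gamma=\pi_z-\pi_{x_\star}$ and $\varrho=\|z-x_\star\|$. Conditioning on $a^*v$ shows that $\chi\Gamma$ has sub-Gaussian norm at most $C\varrho$ and that $\mathbb E\chi\Gamma^2\ge c_1\varrho^2$.

When $\chi=1$, the conditional excess loss satisfies

$$\int_0^\Gamma[\mathbb P(Y\le S-U^2+u\mid a)-\tau]\,du\ \ge\ \tfrac\kappa2\Gamma^2-C(U^2+\Gamma^2)|\Gamma|.$$

If $U+|\Gamma|$ is below a small constant, the thresholds lie in $(c_-,c_+)$ and this follows from the density bounds. Otherwise it follows because the integral is at least $-|\Gamma|$. The population excess loss is thus at least $c_1\varrho^2-C(e^2\varrho+\varrho^3)$.

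The loss has sub-Gaussian increments in $z$. With probability $1-\zeta'$, Dudley's inequality bounds the deviation of the averaged excess loss, uniformly over $\|z-x_\star\|\le\varrho$, by $C\varrho\sqrt{(n+\log(1/\zeta'))/M}$. By convexity, the normalized minimizer has error at most

$$Ce^2+C\sqrt{(n+\log(1/\zeta'))/M},$$

provided both terms are small.

Apply this step for $i=J,\dots,1$, with $M=\lfloor2^{-i-1}N\rfloor$ and $\zeta'=2^{-i-1}\zeta$. For small $e_0$, step $i$ maps an error $e\le e_0$ to at most $e/4+C2^i\sqrt{n/N}$. Take $J$ maximal with $C2^J\sqrt{n/N}\le e_0/2$. All errors then remain at most $e_0$, and the last is at most

$$4^{-J}e_0+C\sum_{i\ge1}4^{1-i}2^i\sqrt{n/N}\le C_\star\sqrt{n/N}.\qquad\square$$

*Proof of Proposition 5.* For part 1, irreducibility makes $F=f_{m,\Sigma}$ nonconstant for a set of $m$ of positive probability. By (S), $F-\mathbb EF$ is then a certificate.

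For part 2, write $z=m+\sigma w$. First let $\sigma\ge40b$, and take $q=w$. If $t\ge m+b$, use $p_t=-w$. If $t\le m-b$, use $p_t=w$. For the remaining levels, $\{F\ge t\}\subset\{w\ge-1/20\}$ and $\{F\le t\}\subset\{w\le1/20\}$. It suffices to have $p_t\le|w|-1/10$. Take

$$p_t=-(w^4-6w^2+3)/15.$$

This centered polynomial is at most $-1/10$ for $|w|\le1/2$, and at most $2/5$ everywhere. Hence $\ell_\star(40b)\le4$.

Next consider the Gauss–Hermite rule with $d+1$ nodes. For some $\eta>0$, moving each node by at most $\eta$ leaves distinct nodes that carry a positive quadrature rule exact in degree $d$. Choose $\sigma=\epsilon_0\le1$ so that $\sigma|w|\le b/2$ at all such nodes, and take $\nu\ge\pi/(\sigma\eta)$.

For every $m$, the nodes can be moved to points where $\sin(\nu z)=1$. These points lie in the open set $\{F>m\}$. A polynomial in $\mathcal P_d$ that is nonnegative on $\{F\ge m\}$ must then vanish at all $d+1$ nodes, so it is zero. The same holds for $\{F\le m\}$. Applying this to $q-p_m$ and $-q-p_m$ gives $q=0$. Therefore $\ell_f(\epsilon_0^2)>d$. □
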